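# Estimating the $L_r$ norm of a regression function: a short proof of the Lepski–Nemirovski–Spokoiny bounds

Claude

*Autonomous unpublished manuscript*

**Keywords:** nonsmooth functionals, minimax risk, moment matching, Fejér kernel.

**Abstract.** A Hölder function $f$ of smoothness $\beta$ is observed in white noise of level $n^{-1/2}$. Lepski, Nemirovski and Spokoiny showed that the optimal rate of estimating $\|f\|_r$ is $n^{-\beta/(2\beta+1-1/r)}$ when $r$ is an even integer. They also showed that for other $r$ the rate $n^{-\beta/(2\beta+1)}$ can be improved at most logarithmically, and that such an improvement is possible for $r=1$.

We give a short, self-contained proof of all these results. Both lower bounds follow from one inequality and one explicit family of priors, with no duality argument, no theorem on best polynomial approximation and no reduction to testing. For non-even $r$ the resulting bound is stronger than the original one. As a complement, we show that for $r=1$ it is the exact rate.

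## 1 Introduction

Smooth functionals of a sufficiently regular signal can be estimated at the parametric rate, see Ibragimov, Nemirovski and Khasminski (1986). Nonsmooth functionals behave differently. The basic example is the $L_r$ norm, studied over Hölder classes by Lepski, Nemirovski and Spokoiny (1999), cited below as LNS.

Most of the work in LNS goes into the lower bounds, which have four ingredients:

1. The Hahn–Banach and Riesz theorems produce two priors with many equal moments.
2. Bernstein's theorem on polynomial approximation of $|t|^r$ separates their $r$-th absolute moments.
3. A testing argument, combined with concentration of the functional under each prior, turns this separation into a risk bound.
4. The Kullback distance between two Gaussian mixtures is bounded by a Taylor expansion for even $r$, and by truncation and analytic continuation for other $r$.

Cai and Low (2011), working with the $\ell_1$ norm of a Gaussian mean, replaced step 4 by a short chi-square computation. They also replaced the test in step 3 by a constrained risk inequality involving the prior variance. Theirs is the simplest route known to us; see Rigollet and Hütter (2023, Section 4.7) for an exposition. Han, Jiao and Mukherjee (2020) developed this approach in white noise. They found the exact rate $(n\log n)^{-\beta/(2\beta+1)}$ for non-even $r$ over Besov balls $B^\beta_{p,\infty}$ with $r\le p<\infty$. Both papers rely on duality and on results about best approximation.

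In this paper steps 1 and 2 are replaced by a formula. The priors are the laws of $\sin U$, where the density of $U$ is a Fejér kernel multiplied by $1\pm\cos 2pu$. Their moments agree by orthogonality. Their separation is read off from a two-term recursion for the Fourier coefficients of $|\sin u|^r$. The recursion terminates exactly when $r$ is even, which accounts for the two regimes. Step 3 reduces to the triangle inequality, and no concentration is needed.

Several ideas are borrowed. The family of bumps and the principle of moment matching come from LNS. The chi-square bound, and the idea of comparing the means of an estimator under two priors, are in Cai and Low (2011). Bounding a best approximation from below by Fejér-type averages of Fourier coefficients is classical, cf. de la Vallée Poussin (1919) and Newman and Rivlin (1976), and our priors are a probabilistic form of that device. For the upper bounds we use the estimators of LNS, with a Fourier integral in place of their Fourier series, and only shorten the analysis.

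Han, Jiao and Mukherjee left the logarithmic gap over Hölder classes open, and expected the LNS upper bound for $r=1$ to be optimal. We show that it is not, and that the lower bound given by the explicit priors is attained. This result appears to be new. It is not used in the proof of the LNS bounds.

Section 2 states the results, Section 3 defines the estimators, and Section 4 gives the proofs. Sections 3.2 and 4.5 concern only the complement.

## 2 Problem and main results

We observe
$$dX(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad t\in[0,1],$$
where $W$ is a standard Wiener process. Fix $\beta,L>0$ and $\varrho\in(0,1)$, and let $m$ be the largest integer strictly below $\beta$. The class $\Sigma_\varrho(\beta,L)$ consists of the $m$ times continuously differentiable functions with
$$|f^{(m)}(t)-f^{(m)}(s)|\le L|t-s|^{\beta-m},\qquad \|f\|_\infty\le\varrho .$$
For $r\ge1$, let $\|\cdot\|_r$ be the norm of $L_r[0,1]$, and put
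$$\mathcal R(\widehat F)=\sup_{f\in\Sigma_\varrho(\beta,L)}E\big|\widehat F-\|f\|_r\big|,\qquad \mathcal R^*(n)=\inf_{\widehat F}\mathcal R(\widehat F).$$

In all statements, $c$ and $C$ are positive constants depending only on $\beta$ and $r$, and $n$ exceeds a threshold depending on $\beta,r,L,\varrho$. The first three theorems contain the LNS theorems with the same numbers.

**Theorem 2.1** *For $r=1$ there is an estimator $\widehat F$ with*
$$\mathcal R(\widehat F)\le CL^{1/(2\beta+1)}(n\log n)^{-\beta/(2\beta+1)}.$$

**Theorem 2.2** *If $r$ is not an even integer, then*
$$\mathcal R^*(n)\ge cL^{1/(2\beta+1)}(n/\log n)^{-\beta/(2\beta+1)}(\log n)^{-r}.$$

The bound in LNS has $n\log n$ in place of $n/\log n$, so it is smaller by the factor $(\log n)^{2\beta/(2\beta+1)}$.

**Theorem 2.3** *If $r$ is an even integer, then*
$$c\le L^{-(1-1/r)/(2\beta+1-1/r)}\,n^{\beta/(2\beta+1-1/r)}\,\mathcal R^*(n)\le C.$$

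The complement says that Theorem 2.2 is sharp for $r=1$.

**Theorem 2.4** *For $r=1$,*
$$c\le L^{-1/(2\beta+1)}\,n^{\beta/(2\beta+1)}(\log n)^{(\beta+1)/(2\beta+1)}\,\mathcal R^*(n)\le C.$$

## 3 Estimation procedures

Let $K$ be a square integrable function vanishing outside $[0,1]$, and let $0<h\le1/2$. Put $\sigma_t=1$ for $t\le1/2$ and $\sigma_t=-1$ otherwise. The one-sided kernel estimate
$$Y(t)=\frac1h\int_0^1K\Big(\frac{\sigma_t(u-t)}h\Big)\,dX(u)$$
is Gaussian, with mean and variance
$$f_h(t)=\int_0^1K(v)f(t+\sigma_thv)\,dv,\qquad \lambda^2=\frac{\|K\|_2^2}{nh}.$$
Unless stated otherwise, $K$ equals on $[0,1]$ the polynomial of degree at most $m$ such that $\int_0^1KP=P(0)$ for all polynomials $P$ of degree at most $m$. Taylor's formula then gives
$$\|f_h-f\|_\infty\le\|K\|_1M,\qquad\text{where } M=Lh^\beta. \tag{3.1}$$

For $r=1$ we truncate the identity $|x|=\frac2\pi\int_0^\infty(1-\cos\omega x)\,\omega^{-2}d\omega$ and correct each cosine for the noise:
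$$G(x)=\frac2\pi\int_0^T\frac{1-\cos\omega x}{\omega^2}\,d\omega,\qquad Q(y)=\frac2\pi\int_0^T\frac{1-e^{\lambda^2\omega^2/2}\cos\omega y}{\omega^2}\,d\omega .$$
The estimator is
$$\widehat F=\int_0^1Q(Y(t))\,dt. \tag{3.2}$$
For Theorem 2.1 we take
$$h=(L^2n\log n)^{-1/(2\beta+1)},\qquad T=\lambda^{-1}\sqrt{\log(1/h)}. \tag{3.3}$$

### 3.1 The case of an even integer $r$

Let $H(y)=E(y+i\lambda\xi)^r$, where $\xi\sim\mathcal N(0,1)$. This is a real polynomial, homogeneous of degree $r$ in $(y,\lambda)$. We take
$$h=(L^2n)^{-1/(2\beta+1-1/r)},\qquad \widehat\Phi=\int_0^1H(Y(t))\,dt,\qquad \widehat F=\max\{\widehat\Phi,0\}^{1/r}. \tag{3.4}$$

### 3.2 A refinement for $r=1$

For Theorem 2.4 we apply (3.2) with a family of kernels indexed by a small parameter $s$. We then extrapolate to $s=1$, where the smoothing bias vanishes. Put $\gamma=8^{-1/\beta}$, $\delta=\sqrt\gamma/2$ and
$$K_s(v)=(1-s)\sum_{j\ge0}s^j\gamma^{-j}K(\gamma^{-j}v),\qquad 0\le s\le\delta .$$
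The $j$-th term has $L_2$ norm at most $2^{-j}\|K\|_2$, so $\|K_s\|_2\le2\|K\|_2$. With a constant $\varepsilon=\varepsilon(\beta)\in(0,1]$ to be chosen later, set
$$h=\Big(\frac{\log n}{L^2n}\Big)^{1/(2\beta+1)},\qquad D=\lfloor\varepsilon\log n\rfloor,\qquad T=\frac D{10\|K\|_1M}. \tag{3.5}$$
Let $\widehat F(s)$ be the estimator (3.2) built from $K_s$ and the corresponding variance $\lambda_s^2=\|K_s\|_2^2/(nh)$. The final estimator is
$$\widehat F^*=\sum_{i=1}^D\ell_i\widehat F(s_i),\qquad s_i=\frac{\delta i}D,\qquad \ell_i=\prod_{j\ne i}\frac{1-s_j}{s_i-s_j}.$$

## 4 Proofs

The letter $\kappa$ denotes positive constants that depend only on $\beta$ and $r$ and may change from line to line. We write $\operatorname{sd}$ for the standard deviation.

The variables $Y(t)$ and $Y(t')$ are independent when $|t-t'|>2h$, and a covariance is at most the average of the two variances. Hence, for any continuous $\phi$ of polynomial growth,
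$$\operatorname{Var}\int_0^1\phi(Y(t))\,dt\le4h\int_0^1\operatorname{Var}\phi(Y(t))\,dt. \tag{4.1}$$

### 4.1 Proof of the upper bound in Theorem 2.1

**Lemma 4.1** *For every $T>0$ and real $x$ we have $0\le|x|-G(x)\le2/T$. For every kernel $K\in L_2[0,1]$, the estimator (3.2) satisfies*
$$E\widehat F=\int_0^1G(f_h(t))\,dt,\qquad \operatorname{sd}\widehat F\le6\sqrt h\;T^{-1}e^{\lambda^2T^2/2}.$$

**Proof.** The first claim follows from $0\le1-\cos\omega x\le2$. The formula for the mean follows from $E\cos\omega(x+\lambda\xi)=e^{-\lambda^2\omega^2/2}\cos\omega x$.

The function $(e^{\lambda^2\omega^2/2}-1)/\omega^2$ increases for $\omega>0$, so $|Q-G|\le 2T^{-1}(e^{\lambda^2T^2/2}-1)$. Thus $Q(y)$ differs from $|y|$ by at most $2T^{-1}e^{\lambda^2T^2/2}$. Since $\operatorname{sd}|Y(t)|\le\lambda\le T^{-1}e^{\lambda^2T^2/2}$, we get $\operatorname{sd}Q(Y(t))\le3T^{-1}e^{\lambda^2T^2/2}$. It remains to apply (4.1). ∎

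Under (3.3) we have $\sqrt h\,e^{\lambda^2T^2/2}=1$. The lemma and (3.1) therefore give
$$\mathcal R(\widehat F)\le\|K\|_1M+8/T .$$
For large $n$,
$$1/T\le\kappa(nh\log n)^{-1/2}=\kappa M,\qquad M=L^{1/(2\beta+1)}(n\log n)^{-\beta/(2\beta+1)}.$$
This proves Theorem 2.1. ∎

### 4.2 Proof of the upper bound in Theorem 2.3

With $h$ as in (3.4), $M=Lh^\beta$ is the claimed rate and $\lambda^2=\|K\|_2^2M^2h^{-1/r}$. Put $A=\max\{M,\|f\|_r\}$. By (3.1) and Hölder's inequality, respectively,
$$\|f_h\|_r\le\kappa A,\qquad \|f_h\|_\infty\le\kappa h^{-1/r}A .$$

If $\xi,\xi'$ are independent standard normal variables, rotation invariance gives $E(\xi'+i\xi)^j=0$ for $j\ge1$. Hence $EH(x+\lambda\xi')=x^r$, and by (3.1)
$$\big|E\widehat\Phi-\|f\|_r^r\big|=\big|\|f_h\|_r^r-\|f\|_r^r\big|\le\kappa MA^{r-1}.$$

Homogeneity gives $|H'(y)|\le\kappa(|y|+\lambda)^{r-1}$, so
$$\operatorname{Var}H(x+\lambda\xi')\le E\big(H(x+\lambda\xi')-H(x)\big)^2\le\kappa\big(\lambda^{2r}+\lambda^2|x|^{2r-2}\big).$$
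By (4.1),
$$\operatorname{Var}\widehat\Phi\le\kappa\big(h\lambda^{2r}+h\lambda^2\|f_h\|_\infty^{r-1}\|f_h\|_r^{r-1}\big)\le\kappa\big(M^{2r}+M^2A^{2r-2}\big).$$
Together, the bias and variance bounds yield $E\big|\widehat\Phi-\|f\|_r^r\big|\le\kappa MA^{r-1}$.

For $x,y\ge0$ we have $|x-y|\max\{x,y\}^{r-1}\le|x^r-y^r|$. If $\big|\widehat F-\|f\|_r\big|>M$, then $\max\{\widehat F,\|f\|_r\}\ge A$. So in all cases
$$\big|\widehat F-\|f\|_r\big|\le M+A^{1-r}\big|\widehat\Phi-\|f\|_r^r\big| .$$
Taking expectations gives $\mathcal R(\widehat F)\le\kappa M$. ∎

### 4.3 Proof of the lower bound in Theorem 2.3

The proposition and the lemma below hold for every $r\ge1$ and serve for both lower bounds.

Fix a nonzero $C^\infty$ function $g$ supported in $(0,1)$, with $|g|$, $|g^{(m)}|$ and $|g^{(m+1)}|$ at most $1/2$. For $\theta\in[-1,1]^N$ put
$$f_\theta(t)=LN^{-\beta}\sum_{i=1}^N\theta_i\,g(Nt-i+1).$$
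The summands have disjoint supports, so
$$|f_\theta^{(m)}(t)-f_\theta^{(m)}(s)|\le LN^{m-\beta}\min\{1,N|t-s|\}\le L|t-s|^{\beta-m}.$$
Thus $f_\theta\in\Sigma_\varrho(\beta,L)$ whenever $LN^{-\beta}\le\varrho$.

**Proposition 4.1** *Let $\eta_+,\eta_-$ be symmetric random variables in $[-1,1]$ whose moments of all orders below an integer $q$ coincide. Let $LN^{-\beta}\le\varrho$, and put*
$$\Delta=\big|E|\eta_+|^r-E|\eta_-|^r\big|,\qquad \alpha^2=\|g\|_2^2\,L^2nN^{-2\beta-1}.$$
*Then*
$$\mathcal R^*(n)\ge\frac{\|g\|_r}{2r}\,LN^{-\beta}\,(\Delta-V),\qquad\text{where } V=\Big(Ne^{3\alpha^2/2}\,\frac{\alpha^{2q}}{q!}\Big)^{1/2}.$$

**Proof.** Let $P_\pm$ be the law of $X$ when $f=f_\theta$ and the $\theta_i$ are independent copies of $\eta_\pm$. We first show that the total variation distance between $P_+$ and $P_-$ is at most $V$.

Under the law $P_0$ corresponding to $f=0$, the variables
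$$Z_i=\sqrt{nN}\,\|g\|_2^{-1}\int_0^1 g(Nt-i+1)\,dX(t)$$
are independent and standard normal. By the Cameron–Martin formula,
$$\frac{dP_\pm}{dP_0}=\prod_{i=1}^N\psi_\pm(Z_i),\qquad \psi_\pm(z)=E\exp\{\alpha\eta_\pm z-\alpha^2\eta_\pm^2/2\}.$$
Since $E\eta_-=0$, Jensen's inequality gives $\psi_-\ge e^{-\alpha^2/2}$. For standard normal $Z$ we have $E\,e^{xZ-x^2/2}e^{yZ-y^2/2}=e^{xy}=\sum_l x^ly^l/l!$. Therefore
$$\chi^2:=E\frac{(\psi_+(Z)-\psi_-(Z))^2}{\psi_-(Z)}\le e^{\alpha^2/2}\sum_{l\ge q}\frac{\alpha^{2l}}{l!}\big(E\eta_+^l-E\eta_-^l\big)^2\le e^{3\alpha^2/2}\frac{\alpha^{2q}}{q!}.$$
The last step uses that all the moments lie in $[0,1]$ and that $l!\ge q!\,(l-q)!$. The squared total variation distance is at most the squared Hellinger distance, which is subadditive over products and at most the chi-square divergence (Tsybakov 2009, Section 2.4). So the total variation distance is at most $\sqrt{N\chi^2}\le V$.

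Now put $b=\|g\|_rLN^{-\beta}$, so that $(\|f_\theta\|_r/b)^r=N^{-1}\sum_i|\theta_i|^r$. Given an estimator $\widehat F$, project $\widehat F/b$ onto $[0,1]$ and let $S$ be the $r$-th power of the result. Since $x^r$ is $r$-Lipschitz on $[0,1]$,
$$\Big|S-N^{-1}\sum_i|\theta_i|^r\Big|\le\frac rb\,\big|\widehat F-\|f_\theta\|_r\big| .$$
Averaging over the noise and the prior gives $\big|E_\pm S-E|\eta_\pm|^r\big|\le r\mathcal R(\widehat F)/b$. Also $|E_+S-E_-S|\le V$, because $0\le S\le1$. By the triangle inequality, $\Delta\le V+2r\mathcal R(\widehat F)/b$. ∎

To describe the priors we use the Fourier coefficients
$$a_j=\frac1\pi\int_0^\pi\sin^ru\,\cos2ju\,du,\qquad j\ge0.$$
Clearly $a_0>0$. Integrating the identity
$$2\big(\sin^{r+1}u\,\cos(2j+1)u\big)'=\sin^ru\,\big[(r-2j)\cos2ju+(r+2j+2)\cos(2j+2)u\big]$$
over $[0,\pi]$ gives
$$a_{j+1}=\frac{2j-r}{2j+2+r}\,a_j. \tag{4.2}$$

**Lemma 4.2** *For all integers $p\ge k\ge1$ there are symmetric random variables $\eta_\pm$ in $[-1,1]$ whose moments of orders below $q=2(p-k+1)$ coincide, and for which*
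$$E|\eta_+|^r-E|\eta_-|^r=2\sum_{|j|<k}\Big(1-\frac{|j|}k\Big)a_{p+j}. \tag{4.3}$$

**Proof.** The Fejér kernel
$$w(u)=\frac1k\Big|\sum_{j=1}^ke^{2iju}\Big|^2=\sum_{|j|<k}\Big(1-\frac{|j|}k\Big)e^{2iju}$$
is even and nonnegative, and has mean $1$ on $[-\pi,\pi]$. The function
$$w(u)\cos2pu=\sum_{|j|<k}\Big(1-\frac{|j|}k\Big)\cos2(p+j)u \tag{4.4}$$
contains only frequencies at least $q\ge2$. It is therefore orthogonal to $\sin^lu$ for $0\le l<q$. The case $l=0$ shows that
$$\frac1{2\pi}\,w(u)(1\pm\cos2pu)$$
are even probability densities on $[-\pi,\pi]$. Let $U_\pm$ have these densities, and put $\eta_\pm=\sin U_\pm$. The same orthogonality gives the equality of moments. Integrating (4.4) against $|\sin u|^r/\pi$ gives (4.3). ∎

Let $r$ be an even integer. Take $k=1$ and $p=r/2$. Then $q=r$, and $\Delta=2|a_{r/2}|$ is positive by (4.2). For a constant $B\ge1$ put
$$N=\big\lceil(BL^2n)^{1/(2\beta+1-1/r)}\big\rceil .$$
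Then $\alpha^2\le B^{-1}N^{-1/r}\le1$, so $V^2\le e^{3/2}B^{-r}$. Choose $B=B(r)$ so large that $V\le\Delta/2$. For large $n$, Proposition 4.1 gives
$$\mathcal R^*(n)\ge\kappa LN^{-\beta}\ge\kappa L\,(L^2n)^{-\beta/(2\beta+1-1/r)} .$$
This completes the proof of Theorem 2.3. ∎

### 4.4 Proof of the lower bound in Theorem 2.2

Suppose $r$ is not an even integer. By (4.2), no $a_j$ vanishes, the $a_j$ with $j>r/2$ have a common sign, and
$$\log(a_{j+1}/a_j)=-(r+1)/j+O(j^{-2}).$$
Summing over $j$ gives $|a_j|\ge\kappa j^{-r-1}$ for $j\ge1$.

Take $k=\lceil\log n\rceil$ and $p=2k$, so that $q=2k+2$. The indices in (4.3) lie between $k$ and $3k$, and the weights add up to $k$. Hence, for large $n$,
$$\Delta\ge\kappa k\,(3k)^{-r-1}\ge\kappa(\log n)^{-r}.$$
Put
$$N=\big\lceil(5L^2n/\log n)^{1/(2\beta+1)}\big\rceil .$$
Then $\alpha^2\le(\log n)/5\le q/10$, and $N\le n$ for large $n$. Using $q!\ge(q/e)^q$ and $e^{2.15}<10$, we get
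$$V^2\le N\,(e^{1.15}/10)^q\le ne^{-q}\le1/n .$$
So $V\le\Delta/2$ for large $n$, and Proposition 4.1 gives $\mathcal R^*(n)\ge\kappa LN^{-\beta}(\log n)^{-r}$. This is Theorem 2.2. ∎

### 4.5 Proof of Theorem 2.4

The lower bound is Theorem 2.2 with $r=1$. For the upper bound we analyse the estimator $\widehat F^*$ of Section 3.2.

*Bias.* The kernel estimate built from $K_s$ has mean $f(t)+\zeta(s,t)$, where
$$\zeta(s,t)=(1-s)\sum_{j\ge0}s^j\big(f_{\gamma^jh}(t)-f(t)\big).$$
By (3.1), $\|f_{\gamma^jh}-f\|_\infty\le8^{-j}\|K\|_1M$. Thus $\zeta(\cdot,t)$ is analytic in the disc $|s|<8$, vanishes at $s=1$, and satisfies
$$|\zeta(s,t)|\le10\|K\|_1M=D/T\qquad\text{for }|s|\le4 .$$
Since $G$ is entire, the function
$$\Psi(s)=\int_0^1G\big(f(t)+\zeta(s,t)\big)\,dt$$
is analytic for $|s|<8$ and real for real $s$. By Lemma 4.1, $E\widehat F(s_i)=\Psi(s_i)$ and $\big|\Psi(1)-\|f\|_1\big|\le2/T$.

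For real $x$ and complex $z$,
$$|G'(x)|=\frac2\pi\Big|\int_0^{Tx}\frac{\sin v}v\,dv\Big|\le2,\qquad |G''(x+z)|=\frac2\pi\Big|\int_0^T\cos\omega(x+z)\,d\omega\Big|\le Te^{T|z|}.$$
Integrating twice along the segment from $x$ to $x+z$ gives $|G(x+z)-G(x)|\le2T^{-1}e^{T|z|}$. Hence $|\Psi(s)-\Psi(1)|\le2e^D/T$ for $|s|\le4$.

We now apply the remainder formula for Lagrange interpolation, followed by Cauchy's inequality on circles of radius $3$:
$$\Big|\sum_i\ell_i\Psi(s_i)-\Psi(1)\Big|\le\max_{0\le s\le1}\frac{|\Psi^{(D)}(s)|}{D!}\le\frac2T\Big(\frac e3\Big)^D\le\frac2T .$$
So the bias of $\widehat F^*$ is at most $4/T$ in absolute value.

*Stochastic error.* The weights satisfy
$$\sum_i|\ell_i|\le\sum_{i=1}^D\frac{(D/\delta)^{D-1}}{(i-1)!\,(D-i)!}=\frac{(2D/\delta)^{D-1}}{(D-1)!}\le\Big(\frac{2e}\delta\Big)^D .$$
By (3.5), $nhM^2=\log n$, so $\lambda_s^2T^2\le\kappa D^2/\log n\le\kappa D$ for $0\le s\le\delta$. Lemma 4.1 then gives
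$$\operatorname{sd}\widehat F^*\le6\sqrt h\;T^{-1}e^{\kappa_1D},$$
with $\kappa_1>0$ depending only on $\beta$, and not on $\varepsilon\le1$. Take $\varepsilon=\min\{1,\,1/(\kappa_1(8\beta+4))\}$. Since $\sqrt h=n^{-1/(4\beta+2)+o(1)}$, we have $\sqrt h\,e^{\kappa_1D}\le1$ for large $n$. Altogether,
$$\mathcal R(\widehat F^*)\le\frac{10}T\le\frac{\kappa M}{\log n}=\kappa L^{1/(2\beta+1)}n^{-\beta/(2\beta+1)}(\log n)^{-(\beta+1)/(2\beta+1)} .$$
This proves Theorem 2.4. ∎
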